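# Filtration Distance and Nested Distance in Multi-stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine what the sum of the $L_r$-distance and the filtration distance $D_{\rm f}^*$ measures when it is minimized over all couplings of two input processes. For bounded processes, with the same exponent in both terms, it is equivalent to a nested distance that compares branching probabilities as well as values. If, moreover, the conditional distributions have no atoms and the filtration term has a sufficiently large weight, it equals the nested distance exactly. For processes with finite $r$th moments we characterize convergence in this distance.

## 1 Introduction

Replacing the input process of a multi-stage stochastic program changes both the data and the information on which decisions may depend. Two kinds of distance account for this, namely,

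– the sum of an $L_r$-distance and a filtration distance, for processes on a common probability space (Heitsch et al. 2006; Heitsch and Römisch 2009, 2011),

– the nested or adapted Wasserstein distance, in which mass is transported by bicausal couplings only (Pflug 2009; Pflug and Pichler 2012).

The second distance is well understood. Its topology agrees with several others that were proposed for stochastic processes (Backhoff-Veraguas et al. 2020), and it can be bounded by ordinary Wasserstein distances if the conditional distributions are regular (Blanchet et al. 2024). The first goes back to the metric on σ-fields of Boylan (1971) and Rogge (1974). Komisarski (2008) proved that two σ-fields which are close in that metric coincide outside a small event.

Heitsch and Römisch (2011, Proposition 4) start from distributions and then *choose* the probability space. They show that trees with fixed scenarios and convergent probabilities can be realized so that the $L_r$-distance and the filtration distance $D_{\rm f}^*$ both tend to zero. This raises a question that does not seem to have been studied. What do these two terms measure if the coupling is chosen in the best way, and which sequences of distributions admit such a realization?

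The answer involves the nested distance and one further quantity, the conditional probability of the branch taken at each stage. We prove the following.

– Every coupling can be made bicausal by moving mass at most $4(D_{\rm f}^*)^{r'}$, where $r'$ is the exponent of the filtration distance. The constant does not depend on the horizon, and no regularity is needed (Theorem 1).

– For supports of diameter at most one and $r'=r$, the optimally coupled distance lies between $1/16$ and $16T$ times a nested distance that also compares branching probabilities. Here $T$ is the number of stages (Theorem 3(a)).

– For bounded processes with atomless conditional distributions and $r'\ge r$, the filtration distance is an exact penalty for bicausality. From an explicit weight on, the two distances are equal (Theorem 3(b)).

– For processes with finite $r$th moments, a realization as above exists if and only if the distributions converge in nested distance and two real-valued functionals converge (Theorem 4).

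The easier inequality in Theorem 3(b) also follows from the density of biadapted bijections due to Beiglböck et al. (2022). The reverse inequality and the treatment of atoms appear to be new. That the masses of conditional atoms are invariants of a filtration is classical (see Vershik 2017), and testing atoms by collision probabilities is an idea of Ethier and Kurtz (1994).

Section 2 gives a formula for $D_{\rm f}^*$ up to constants. Section 3 contains two transformations of couplings, from which the main results are derived in Section 4. Section 5 draws conclusions for stability and scenario reduction.

To fix the setting, let $T\ge2$ and $1\le r,r'<\infty$. An input process $\xi=(\xi_t)_{t=1}^T$ takes values in $\mathbb R^d$, has finite $r$th moments and starts at $\xi_1=0$. We write $\xi^t=(\xi_1,\dots,\xi_t)$, $\mathcal F_t(\xi)=\sigma(\xi^t)$ and
$$|y|_r:=\Big(\sum_{t=1}^T|y_t|^r\Big)^{1/r},\qquad \|\xi\|_r:=\big(\mathbb E|\xi|_r^r\big)^{1/r},$$
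where $|\cdot|$ is any norm. A linear multi-stage program has the form
$$\min\Big\{\mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\ \Big|\ x_t=x_t(\xi^t)\in X_t,\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t)\Big\}\tag{1}$$
with polyhedra $X_t\subseteq\mathbb R^{m_t}$ and $x_0=0$. If only right-hand sides are random, its stability theory uses $r'=r$. If costs are random as well, it uses $r'=r=2$.

## 2 Distances of Multi-stage Input Processes

For processes $\xi,\tilde\xi$ on a common probability space put
$$\Delta_t:=\sup_{|x|\le1}\big\|\mathbb E[x|\mathcal F_t(\xi)]-\mathbb E[x|\mathcal F_t(\tilde\xi)]\big\|_{r'},\qquad D_{\rm f}^*(\xi,\tilde\xi):=\sum_{t=2}^T\Delta_t ,$$
where $x$ ranges over random vectors in the unit ball of $\mathbb R^{m_t}$. This is the distance in Heitsch and Römisch (2011, Proposition 4), with the bound on $x$ imposed stage by stage. Since $x$ may be replaced by $\mathbb E[x|\xi,\tilde\xi]$, it depends only on the joint distribution of $\xi$ and $\tilde\xi$. For distributions $P,Q$ and a weight $\lambda>0$ we define
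$$\mathrm{fd}_\lambda(P,Q):=\inf\big\{\|\xi-\tilde\xi\|_r+\lambda D_{\rm f}^*(\xi,\tilde\xi):\ \xi\sim P,\ \tilde\xi\sim Q\big\}.$$

Let $P_t(y^{t-1};\cdot)$ and $Q_t(\tilde y^{t-1};\cdot)$ be Borel versions of the conditional distributions at stage $t$. A coupling $\gamma$ of $P$ and $Q$ is *bicausal* if, for each $t$, the conditional distribution of $(y_t,\tilde y_t)$ given $(y^{t-1},\tilde y^{t-1})$ is almost surely a coupling of these two measures. (For the equivalence with other definitions see Backhoff et al. (2017).) The nested distance is given by
$$\mathrm{nd}_r(P,Q)^r:=\inf_{\gamma\text{ bicausal}}\int|y-\tilde y|_r^r\,d\gamma .$$

The *branching probabilities* along paths $y$ and $\tilde y$ are
$$p_t:=P_t(y^{t-1};\{y_t\}),\qquad q_t:=Q_t(\tilde y^{t-1};\{\tilde y_t\}).$$
We compare them by means of
$$w_t:=\frac{\min\{p_t,q_t\}}{\max\{p_t,q_t\}}\quad(0/0:=1),\qquad W:=\prod_{t=2}^Tw_t ,$$
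and set
$$\widehat{\mathrm{nd}}_r(P,Q)^r:=\inf_{\gamma\text{ bicausal}}\int\big(|y-\tilde y|_r^r+1-W\big)\,d\gamma .$$
We have $W=\exp(-\sum_t|\log p_t-\log q_t|)$, where the difference of two infinite terms is read as zero. Hence $\widehat{\mathrm{nd}}_r$ is itself a nested distance, for the process augmented by its surprisals $-\log p_t$. Two conditions will be used in some of the results:

(B1) $|y-\tilde y|_r\le R$ for all $y\in\operatorname{supp}P$ and $\tilde y\in\operatorname{supp}Q$.

(B2) Almost all conditional distributions $P_t$ and $Q_t$, $t=2,\dots,T$, have no atoms.

Next we remove the supremum from $\Delta_t$. Let $K_t(\xi^t;\cdot)$ be the conditional distribution of $\tilde\xi^t$ given $\xi^t$, and let
$$\alpha_t:=K_t(\xi^t;\{\tilde\xi^t\})$$
be the conditional probability of the value that actually occurs. Define $\beta_t$ in the same way with the two processes exchanged, and put
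$$\theta_t:=\min\{\alpha_t,\beta_t\},\qquad\rho_t:=\mathbb E(1-\theta_t).$$
Note that $\theta_1=1$. The following is a quantitative form of Komisarski's theorem, suited to our purposes.

**Proposition 1** *For any $\xi,\tilde\xi$ and any $t$ one has*
$$\tfrac14\rho_t\le\Delta_t^{r'}\le2^{r'}\rho_t .\tag{2}$$
*If $\tilde\xi^t=\phi(\xi^t)$ and $\xi^t=\psi(\tilde\xi^t)$ hold on an event $G$ for Borel maps $\phi,\psi$, then*
$$\Delta_t\le2\big(4\,\mathbb P(G^c)\big)^{1/r'}.\tag{3}$$

*Proof* Write $Y=\xi^t$, $\tilde Y=\tilde\xi^t$ and omit the index $t$. Let $|x|\le1$ and $g(Y,\tilde Y)=\mathbb E[x|Y,\tilde Y]$ with $|g|\le1$. Then
$$\mathbb E[x|Y]-\theta g(Y,\tilde Y)=\int g(Y,b)\,\big(K(Y;db)-\theta\delta_{\tilde Y}(db)\big),$$
and the measure on the right is nonnegative with mass $1-\theta$. The same holds for $\mathbb E[x|\tilde Y]$. Hence
$$\big|\mathbb E[x|Y]-\mathbb E[x|\tilde Y]\big|\le2(1-\theta),\tag{4}$$
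which gives the upper bound in (2).

For the lower bound take a finite Borel partition $(B_j)$ of $\mathbb R^{td}$ and signs $s_j=\pm1$. Let $s=s_j$ on $\{\tilde Y\in B_j\}$ and $m=\mathbb E[s|Y]=\sum_js_jK(Y;B_j)$. Then
$$\mathbb E\big[|s-m|^{r'}\,\big|\,Y\big]=\tfrac{1+m}2(1-m)^{r'}+\tfrac{1-m}2(1+m)^{r'}\ge\tfrac12(1-m^2).$$
The average of $m^2$ over all choices of signs is $\sum_jK(Y;B_j)^2$. Along refining partitions that separate points, this sum decreases to $\sum_bK(Y;\{b\})^2=\mathbb E[\alpha|Y]$. Using $s$ times a unit vector as the test vector $x$, we obtain
$$\mathbb E(1-\alpha)\le2\sup_s\big\|s-\mathbb E[s|Y]\big\|_{r'}^{r'}\le2\Delta^{r'}.\tag{5}$$
The symmetric estimate holds for $\beta$, and $1-\theta\le(1-\alpha)+(1-\beta)$. This proves (2).

Finally, $\mathbb E[\alpha|Y]\ge K(Y;\{\phi(Y)\})^2\ge2K(Y;\{\phi(Y)\})-1$. Therefore $\mathbb E(1-\alpha)\le2\,\mathbb P(G^c)$, and likewise for $\beta$. Now (3) follows from (2). □

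For two coupled trees the proposition is explicit. If $\pi_{uv}$ is the joint probability of nodes $u$ and $v$ at stage $t$, then
$$\rho_t=\sum_{u,v}\pi_{uv}\Big(1-\frac{\pi_{uv}}{\max\{P(u),Q(v)\}}\Big).$$

## 3 Transformation of Couplings

A *subcoupling* of probability measures $\mu,\nu$ is a measure $\sigma$ on the product space whose marginals satisfy $\sigma^1\le\mu$ and $\sigma^2\le\nu$. If its mass $|\sigma|$ is less than one, we *complete* it to a coupling by adding
$$\frac{(\mu-\sigma^1)\otimes(\nu-\sigma^2)}{1-|\sigma|}.$$
This operation preserves Borel dependence on parameters.

### 3.1 From Arbitrary to Bicausal Couplings

The idea is to follow the given coupling and, after stage $t$, to abandon it with probability $1-\theta_t$.

**Theorem 1** *Let $\pi$ be the joint distribution of $\xi\sim P$ and $\tilde\xi\sim Q$, and let $\vartheta=\prod_{t=1}^{T-1}\theta_t$. There is a bicausal coupling $\gamma$ of $P$ and $Q$ such that $\gamma':=\gamma-\vartheta\pi$ is a nonnegative measure and*
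$$|\gamma'|\le4D_{\rm f}^*(\xi,\tilde\xi)^{r'},\qquad\int(1-W)\,d\gamma\le12\,D_{\rm f}^*(\xi,\tilde\xi)^{r'}.\tag{6}$$

*Proof* Let $\pi_t(h;\cdot)$ be the conditional distribution of $(\xi_t,\tilde\xi_t)$ given the joint history $h=(y^{t-1},\tilde y^{t-1})$. For every Borel set $B$ we have, almost surely,
$$P_t(y^{t-1};B)=\int\pi_t(y^{t-1},b;B\times\mathbb R^d)\,K_{t-1}(y^{t-1};db)\ge\alpha_{t-1}(h)\,\pi_t(h;B\times\mathbb R^d).$$
We apply this and the symmetric inequality to the sets of a countable generating algebra. It follows that, for $h$ outside a Borel $\pi$-null set, $\theta_{t-1}(h)\pi_t(h;\cdot)$ is a subcoupling of $P_t(y^{t-1};\cdot)$ and $Q_t(\tilde y^{t-1};\cdot)$. On the null set we redefine $\theta_{t-1}$ to be zero.

Complete these subcouplings and compose the resulting kernels for $t=2,\dots,T$. This yields a bicausal coupling $\gamma\ge\vartheta\pi$. By (2),
$$|\gamma'|=\mathbb E(1-\vartheta)\le\sum_{t=2}^{T-1}\rho_t\le4\sum_{t=2}^{T-1}\Delta_t^{r'}\le4(D_{\rm f}^*)^{r'}.$$

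For the second estimate let $j_t=\pi_t(\xi^{t-1},\tilde\xi^{t-1};\{(\xi_t,\tilde\xi_t)\})$. The conditional distribution of $(\xi_t,\tilde\xi^t)$ given $\xi^{t-1}$ can be disintegrated first with respect to $\xi_t$, or first with respect to $\tilde\xi^{t-1}$. Computing the mass of the realized point in both ways gives the first of the identities
$$p_t\alpha_t=\alpha_{t-1}j_t,\qquad q_t\beta_t=\beta_{t-1}j_t\qquad\pi\text{-a.s.},$$
and the second is symmetric. Consequently
$$p_t\ge\alpha_{t-1}j_t\ge\alpha_{t-1}\beta_tq_t\ge\theta_{t-1}\theta_tq_t ,$$
and the same holds with $p_t$ and $q_t$ exchanged. Thus $w_t\ge\theta_{t-1}\theta_t$, so that $\int(1-W)\,d\pi\le2\sum_{t=2}^T\rho_t$. We conclude
$$\int(1-W)\,d\gamma\le\int(1-W)\,d\pi+|\gamma'|\le3\sum_{t=2}^T\rho_t\le12(D_{\rm f}^*)^{r'}.\qquad\square$$

**Corollary 1** *Under (B1), any $\xi\sim P$ and $\tilde\xi\sim Q$ satisfy*
$$\mathrm{nd}_r(P,Q)^r\le\|\xi-\tilde\xi\|_r^r+4R^rD_{\rm f}^*(\xi,\tilde\xi)^{r'}.\tag{7}$$
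*Without (B1), the last term may be replaced by $M_q^r\big(4D_{\rm f}^*(\xi,\tilde\xi)^{r'}\big)^{1-r/q}$, provided that $q>r$ and $M_q:=(\mathbb E|\xi|_r^q)^{1/q}+(\mathbb E|\tilde\xi|_r^q)^{1/q}$ is finite.*

*Proof* Integrate $|y-\tilde y|_r^r$ with respect to $\gamma\le\pi+\gamma'$. On $\gamma'$ use (B1), or Hölder's inequality together with $\gamma'\le\gamma$. □

### 3.2 From Bicausal Couplings to Matched Filtrations

A bicausal coupling may split nodes, and then its filtration distance is large. The next result replaces it by a coupling that identifies the two filtrations on a large event. The loss is governed by $1-W$.

**Theorem 2** *Let $c(y,\tilde y)=\sum_{t=2}^Tc_t(y_t,\tilde y_t)$, where the $c_t\ge0$ are bounded and uniformly continuous. Let $\gamma$ be a bicausal coupling of $P$ and $Q$, and let $M,\varepsilon>0$. Then there are $\xi\sim P$, $\tilde\xi\sim Q$, an event $G$ and Borel maps $\phi_t,\psi_t$ such that*
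$$\tilde\xi^t=\phi_t(\xi^t),\qquad\xi^t=\psi_t(\tilde\xi^t)\qquad\text{on }G\quad(t=2,\dots,T)$$
*and*
$$\mathbb E\big[c(\xi,\tilde\xi)1_G\big]+M\,\mathbb P(G^c)\le\int\big(c+M(1-W)\big)\,d\gamma+\varepsilon.\tag{8}$$

*Proof* For $h=(y^{t-1},\tilde y^{t-1})$ write $\mu=P_t(y^{t-1};\cdot)$ and $\nu=Q_t(\tilde y^{t-1};\cdot)$. Starting from $V_T=0$, define functions of the joint history by
$$f_t:=c_t+V_t-M,\qquad V_{t-1}(h):=M+\inf_\kappa\int w_tf_t\,d\kappa,\tag{9}$$
where $\kappa$ ranges over the couplings of $\mu$ and $\nu$.

*Step 1: Regularity.* Call a bounded function of $(y^t,\tilde y^t)$ *regular* if, for each $\eta>0$, there are countable Borel partitions $(A_i)$ and $(B_j)$ of $\mathbb R^{td}$ such that it oscillates by at most $\eta$ on every $A_i\times B_j$. Regular functions are Borel. They form an algebra that is closed under uniform limits.

The function $c_t$ is regular by uniform continuity. To see that $w_t$ is regular, take $\{p_t=0\}$ as one cell, divide its complement according to the integer part of $\eta^{-1}\log p_t$, and do the same for $q_t$.

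Suppose that $V_t$ is regular, so that $w_tf_t$ is regular. Replace $w_tf_t$ in (9) by a step function on rectangles $A_i\times B_j$ within uniform distance $\eta$. This changes $V_{t-1}$ by at most $\eta$. The infimum becomes the value of a countable transportation problem with bounded costs. Its marginals are the vectors $(\mu(A_i))_i$ and $(\nu(B_j))_j$, where the cells are replaced by their sections at $y^{t-1}$ and $\tilde y^{t-1}$.

This value is Lipschitz continuous in the marginals with respect to the $\ell_1$-norm. The marginals are Borel functions of $y^{t-1}$ and of $\tilde y^{t-1}$, respectively, with values in the separable space $\ell_1$. Hence the value is regular, and so is $V_{t-1}$. By induction, all $V_t$ and $f_t$ are regular.

*Step 2: Comparison with $\gamma$.* The integrand defining $V_{t-1}$, with the constant $M$ included, is $w_t(c_t+V_t)+(1-w_t)M$. Insert the kernels of $\gamma$ into (9). Since $0\le w_t\le1$ and $c_t\ge0$, backward induction gives
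$$V_{t-1}\le\mathbb E_\gamma\Big[\sum_{s\ge t}c_s+M\Big(1-\prod_{s\ge t}w_s\Big)\,\Big|\,y^{t-1},\tilde y^{t-1}\Big].$$
In particular,
$$V_1\le\int\big(c+M(1-W)\big)\,d\gamma.\tag{10}$$

*Step 3: Rounding at one stage.* Fix $t$ and $\eta>0$. We construct a subcoupling $\sigma_t(h;\cdot)$ of $\mu$ and $\nu$ with
$$\int f_t\,d\sigma_t\le V_{t-1}(h)-M+4\eta,\tag{11}$$
under which each coordinate is a function of the other. The subcoupling and both functions will be jointly Borel with $h$.

Order $\mathbb R^d$ by a Borel isomorphism with $\mathbb R$. List the atoms $a_1,a_2,\dots$ of $\mu$ by decreasing mass $\mu_k$, breaking ties by position. Let $N$ be the set of all other points and $\mu^c$ the restriction of $\mu$ to $N$. Define $b_l,\nu_l,\tilde N,\nu^c$ likewise. The atoms, their masses and the diffuse parts depend measurably on $h$ (see Dubins and Freedman 1964). Choose partitions $(A_i),(B_j)$ on whose rectangles $f_t$ oscillates by at most $\eta$, and let $f_{ij}$ be the supremum of $f_t$ on $A_i\times B_j$.

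A *design* consists of a finite matching $\mathcal M$ of index pairs $(k,l)$ and a finitely supported matrix $(z_{ij})$ of nonnegative rationals. It is *admissible at $h$* if the atoms named in $\mathcal M$ exist and
$$\sum_jz_{ij}\le\mu^c(A_i),\qquad\sum_iz_{ij}\le\nu^c(B_j)\qquad\text{for all }i,j.$$
Its *value* is
$$\sum_{(k,l)\in\mathcal M}\min\{\mu_k,\nu_l\}f_t(h,a_k,b_l)+\sum_{i,j}z_{ij}f_{ij}.$$

Choose $\kappa$ within $\eta$ of the infimum in (9). The weight $w_t$ equals one on $N\times\tilde N$ and vanishes if exactly one coordinate is an atom. Therefore
$$\int w_tf_t\,d\kappa=\sum_{k,l}x_{kl}\min\{\mu_k,\nu_l\}f_t(h,a_k,b_l)+\int_{N\times\tilde N}f_t\,d\kappa,\qquad x_{kl}:=\frac{\kappa(\{(a_k,b_l)\})}{\max\{\mu_k,\nu_l\}}.$$
All row and column sums of $(x_{kl})$ are at most one. The series converges absolutely, so we may truncate it to finitely many indices with error at most $\eta$. A finite nonnegative matrix with row and column sums at most one is a convex combination of matchings (the Birkhoff–von Neumann theorem; see Mirsky 1959). Thus some matching has a value no larger than the truncated sum.

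For the integral take $z_{ij}=\kappa((A_i\cap N)\times(B_j\cap\tilde N))$, which causes an error of at most $\eta$. Truncating this matrix and rounding it down to rationals costs at most another $\eta$. Hence there is an admissible design of value at most $V_{t-1}(h)-M+4\eta$. There are only countably many designs, and both requirements are Borel conditions on $h$. We select the first design that meets them.

Now let $\sigma_t$ put mass $\min\{\mu_k,\nu_l\}$ on $(a_k,b_l)$ for $(k,l)\in\mathcal M$. Cut $\mu^c|_{A_i}$, in increasing order, into consecutive pieces of masses $z_{i1},z_{i2},\dots$, and cut $\nu^c|_{B_j}$ into pieces of masses $z_{1j},z_{2j},\dots$. Add to $\sigma_t$, for each $(i,j)$, the monotone coupling of the two pieces of mass $z_{ij}$.

These pieces have no atoms, so each coordinate of a monotone coupling determines the other. On either side, the pieces and the matched atoms occupy disjoint sets. Thus each coordinate determines the other under $\sigma_t$ as a whole. The maps are built from the listed atoms and from distribution and quantile functions, and so they are jointly Borel. Finally, $\int f_t\,d\sigma_t$ is at most the value of the design, which proves (11).

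*Step 4: Composition.* Generate $(\xi,\tilde\xi)$ forward in time. As long as no failure has occurred, draw $(\xi_t,\tilde\xi_t)$ from the completion of $\sigma_t$, and declare a failure if the draw comes from the added part. After a failure, draw from $\mu\otimes\nu$. Every step couples $\mu$ and $\nu$, so $\xi\sim P$ and $\tilde\xi\sim Q$.

Let $G_t$ be the event that there is no failure up to stage $t$, and let $G=G_T$. On $G_t$, the value $\tilde\xi_t$ is almost surely a Borel function of $(\xi^t,\tilde\xi^{t-1})$. By induction $\tilde\xi^t=\phi_t(\xi^t)$ there, and similarly $\xi^t=\psi_t(\tilde\xi^t)$. We remove the exceptional null set from $G$.

Consider
$$Z_t:=1_{G_t}\Big(\sum_{s=2}^tc_s+V_t\Big)+M1_{G_t^c}.$$
On $G_{t-1}^c$ we have $Z_t=Z_{t-1}$. On $G_{t-1}$, the conditional expectation of $Z_t$ given the past is
$$|\sigma_t|\sum_{s=2}^{t-1}c_s+M+\int f_t\,d\sigma_t\le Z_{t-1}+4\eta$$
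by (11). Hence $\mathbb EZ_T\le V_1+4T\eta$. Together with (10) and $\eta=\varepsilon/(4T)$ this is (8). □

## 4 Comparison of Distances and Convergence

### 4.1 Equivalence and Equality

**Theorem 3** *Let (B1) be satisfied.*

*(a) If $r'=r$ and $R\le1$, then*
$$\tfrac1{16}\,\widehat{\mathrm{nd}}_r(P,Q)\le\mathrm{fd}_1(P,Q)\le16\,T\,\widehat{\mathrm{nd}}_r(P,Q).\tag{12}$$

*(b) If $r'\ge r$ and $\lambda\ge4^{1/r}R$, then $\mathrm{nd}_r(P,Q)\le\mathrm{fd}_\lambda(P,Q)$. If (B2) holds in addition, then*
$$\mathrm{fd}_\lambda(P,Q)=\mathrm{nd}_r(P,Q).\tag{13}$$

*Proof* (a) For any $\xi\sim P$ and $\tilde\xi\sim Q$, Theorem 1 gives
$$\widehat{\mathrm{nd}}_r^{\,r}\le\|\xi-\tilde\xi\|_r^r+16(D_{\rm f}^*)^r\le16\big(\|\xi-\tilde\xi\|_r+D_{\rm f}^*\big)^r,$$
which proves the lower bound. For the upper bound apply Theorem 2 with $c_t=\min\{|y_t-\tilde y_t|^r,1\}$, $M=2$ and a nearly optimal $\gamma$. On the supports, $c=|y-\tilde y|_r^r\le1$. Hence we obtain couplings with
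$$\|\xi-\tilde\xi\|_r^r+\mathbb P(G^c)\le2\,\widehat{\mathrm{nd}}_r^{\,r}+\varepsilon$$
for arbitrarily small $\varepsilon$. By (3),
$$\mathrm{fd}_1\le\big(2^{1/r}+2(T-1)8^{1/r}\big)\widehat{\mathrm{nd}}_r\le16\,T\,\widehat{\mathrm{nd}}_r .$$

(b) The filtration distance is nondecreasing in its exponent. Using (7) with the exponent $r$ in place of $r'$, we get $\mathrm{nd}_r\le\|\xi-\tilde\xi\|_r+4^{1/r}R\,D_{\rm f}^*$. This is the first assertion.

Under (B2), $W=1$ almost surely for every coupling. Apply Theorem 2 with $c_t=\min\{|y_t-\tilde y_t|^r,R^r\}$ and $M\ge R^r$. It yields couplings with
$$\|\xi-\tilde\xi\|_r^r\le\mathrm{nd}_r^r+\varepsilon,\qquad\mathbb P(G^c)\le(\mathrm{nd}_r^r+\varepsilon)/M.$$
By (3), $D_{\rm f}^*\to0$ as $M\to\infty$. Letting $\varepsilon\to0$ gives $\mathrm{fd}_\lambda\le\mathrm{nd}_r$. □

For finite trees, $\widehat{\mathrm{nd}}_r$ is computed by the usual backward recursion, with one transportation problem for each pair of nodes of the same stage (Pflug and Pichler 2012). Thus (12) provides polynomial-time bounds for an infimum over couplings of a supremum over test functions.

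Formula (13) also describes the nested distance of arbitrary bounded processes. Adjoin to $\xi_t$, for $t\ge2$, an independent uniform variable as an extra coordinate, use the norm $(|y_t|^r+|u_t|^r)^{1/r}$, and do the same for $\tilde\xi$. Then (B2) holds. The nested distance is unchanged, because the new coordinates can be coupled identically and because discarding them preserves bicausality.

We do not know the best numerical constants. The following examples show that the dependence on $T$, $R$ and the exponents is correct.

*Example 1* Let $P=\delta_0$. Let $Q$ give probability $1/2$ to the zero path and to a path whose only nonzero entry is a unit vector at stage $t_0$. There is only one coupling. One finds $\widehat{\mathrm{nd}}_r=1$, $\Delta_t=0$ for $t<t_0$ and, by (4) and a sign test, $\Delta_t=1$ for $t\ge t_0$. Hence $\mathrm{fd}_1=2^{-1/r}+T-t_0+1$. The choices $t_0=T$ and $t_0=2$ attain the two sides of (12) up to absolute constants.

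*Example 2* Let $T=3$, $0<s\le1$ and $0<\eta<1/2$. Let $U,V,S$ be independent, with $U,V$ uniform on $[0,1]$, $\mathbb P(S=1)=\mathbb P(S=-1)=s/2$ and $\mathbb P(S=0)=1-s$. Put
$$\xi=(0,\ \eta U,\ S+\eta V),\qquad\tilde\xi=\big(0,\ \eta(2S+U),\ S+\eta V\big).$$
Then (B1) holds with $R=2+4\eta$, and (B2) holds. Moreover,
$$\|\xi-\tilde\xi\|_r=2\eta s^{1/r},\qquad\Delta_3=0,\qquad\rho_2=2s-\tfrac32s^2\in[s/2,2s].$$
The second process reveals $S$ one stage earlier than the first. Under a bicausal coupling the two copies of $S$ are therefore independent, and they differ with probability $2s-\frac32s^2$. It follows that
$$\mathrm{nd}_r\ge(1-\eta)(s/2)^{1/r},\qquad D_{\rm f}^*(\xi,\tilde\xi)\le2(2s)^{1/r'}.$$
Take $\eta=1/10$ and let $s\to0$. This shows that the exponent $r'$ in (7) cannot be increased, and that for $r'<r$ no fixed weight gives (13). For $s=1$ we have $\mathrm{nd}_r\ge2^{-1/r}(2-\eta)$, while $D_{\rm f}^*\le1$ by (4). Letting $\eta\to0$ shows that the factor $4^{1/r}$ in Theorem 3(b) cannot be replaced by one smaller than $2^{-1/r}$.

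### 4.2 Convergence of Distributions

We now drop (B1) and (B2) and allow any finite $r,r'\ge1$. Define
$$\chi(P):=\sum_{t=2}^T\int p_t\,dP,\qquad\chi_0(P):=\sum_{t=2}^TP(p_t>0).$$
The $t$th term of $\chi$ is the probability that two conditionally independent continuations of the same history agree at stage $t$. The $t$th term of $\chi_0$ is the probability that the step at stage $t$ hits an atom.

**Theorem 4** *Let $P$ and $P^{(n)}$, $n\in\mathbb N$, have finite $r$th moments. The following are equivalent.*

*(i) There are $\xi\sim P$ and $\xi^{(n)}\sim P^{(n)}$ on one probability space such that $\|\xi-\xi^{(n)}\|_r\to0$ and $D_{\rm f}^*(\xi,\xi^{(n)})\to0$.*

*(ii) $\mathrm{nd}_r(P,P^{(n)})\to0$, $\chi(P^{(n)})\to\chi(P)$ and $\chi_0(P^{(n)})\to\chi_0(P)$.*

*Proof* Write $q_t^{(n)}$ for the branching probabilities of $P^{(n)}$.

Assume (i), and take $\gamma_n$ and $\gamma_n'$ from Theorem 1. The measures $\gamma_n'$ have vanishing mass, and their marginals are dominated by $P$ and $P^{(n)}$. The variables $|\xi^{(n)}|_r^r$ are uniformly integrable. Hence $\int|y-\tilde y|_r^r\,d\gamma_n'\to0$, and $\mathrm{nd}_r(P,P^{(n)})\to0$ follows. Furthermore,
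$$|p_t-q_t^{(n)}|\le1-W,\qquad\big|1_{\{p_t>0\}}-1_{\{q_t^{(n)}>0\}}\big|\le1-W .$$
The convergence of $\chi$ and $\chi_0$ now follows from (6).

Assume (ii), and choose bicausal $\gamma_n$ with $\int|y-\tilde y|_r^r\,d\gamma_n\to0$. Couplings with the same first marginal can be realized on one space, by making their second components conditionally independent given the first. Let $(\xi,\zeta^{(n)})\sim\gamma_n$ be such a realization.

By bicausality, the 1-Wasserstein distance between the conditional distributions of $\xi_t$ and $\zeta_t^{(n)}$, each given its own past, is at most the conditional expectation of $|\xi_t-\zeta_t^{(n)}|$ given the joint past. Every subsequence therefore has a further subsequence along which, almost surely, these distributions converge weakly and $\zeta_t^{(n)}\to\xi_t$. The map $(\mu,a)\mapsto\mu(\{a\})$ is upper semicontinuous, by the portmanteau theorem applied to small closed balls. We conclude that $\mathbb E(q_t^{(n)}-p_t)^+\to0$. Consequently
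$$\sum_t\mathbb E|q_t^{(n)}-p_t|=2\sum_t\mathbb E(q_t^{(n)}-p_t)^+-\chi(P^{(n)})+\chi(P)\to0 .$$
Thus $w_t\to1$ in probability on $\{p_t>0\}$, and $\mathbb P(p_t>0,\ q_t^{(n)}=0)\to0$. The convergence of $\chi_0$ then gives $\mathbb P(p_t=0,\ q_t^{(n)}>0)\to0$. Hence $\int(1-W)\,d\gamma_n\to0$.

Apply Theorem 2 to $\gamma_n$ with $c_t=\min\{|y_t-\tilde y_t|,1\}$, $M=1$ and $\varepsilon=1/n$, and realize the new couplings on one space. Then $\xi^{(n)}\to\xi$ in probability, and $D_{\rm f}^*(\xi,\xi^{(n)})\to0$ by (3). Since $\zeta^{(n)}\to\xi$ in $L_r$ and $\xi^{(n)}$ has the same distribution as $\zeta^{(n)}$, uniform integrability gives $\|\xi-\xi^{(n)}\|_r\to0$. □

None of the three conditions in (ii) can be omitted. For $T=2$, the uniform distributions on $\{0,1/n\}$ with limit $\delta_0$ violate only the second. The uniform distributions on $\{1/n,\dots,1\}$, with the uniform distribution on $[0,1]$ as limit, violate only the third. For $T=3$ and a fair sign $S$, the processes $(0,S/n,S)$ with limit $(0,0,S)$ violate only the first.

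If the limit is a finite tree, a single number suffices and no special coupling is needed. Let
$$\chi_*(P):=\sum_{t=2}^T\sum_uP(y^t=u)^2$$
be the sum of the squared node probabilities.

**Corollary 2** *Let $\xi\sim P$ have finitely many scenarios, and let $\xi^{(n)}\sim P^{(n)}$ converge to $\xi$ in probability. Then $D_{\rm f}^*(\xi,\xi^{(n)})\to0$ if and only if $\chi_*(P^{(n)})\to\chi_*(P)$.*

*Proof* Let $g_t$ and $g_t^{(n)}$ be the unconditional probabilities of the realized histories of the two processes up to stage $t$. Then $\chi_*(P)=\sum_t\mathbb Eg_t$, and similarly for $P^{(n)}$. Both $g_t\alpha_t$ and $g_t^{(n)}\beta_t$ equal the probability of the realized pair of histories. Hence $|g_t-g_t^{(n)}|\le1-\theta_t$, and necessity follows from (2).

Conversely, the semicontinuity argument in the proof of Theorem 4 shows that $g_t^{(n)}\to g_t$ in probability. Surround the nodes of $P$ at stage $t$ by disjoint closed balls. If a node $u$ has probability $p$, the probability of its ball under $P^{(n)}$ tends to $p$. For large $n$ this ball therefore contains at most one atom of mass greater than $2p/3$. On $\{\xi^t=u\}$, with conditional probability tending to one, the history of $\xi^{(n)}$ is such an atom. So the two histories determine each other on an event of probability tending to one, and (3) applies. □

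For fixed scenarios with convergent probabilities, this recovers Proposition 4 of Heitsch and Römisch (2011). Here the scenarios may also move, and their number may grow.

## 5 Application to Stability and Scenario Reduction

Theorem 1 extends stability in terms of the filtration distance to models without convexity. Let $X$ be any nonempty Borel set of decision sequences, for instance one with integrality constraints, and let
$$v(\xi):=\inf\big\{\mathbb Ef(\xi,x):\ x_t=x_t(\xi^t)\text{ for all }t,\ x\in X\text{ a.s.}\big\}.$$

**Corollary 3** *Let $f$ be Borel with $0\le f\le B$ and $|f(y,x)-f(\tilde y,x)|\le L|y-\tilde y|_r$ for all $x\in X$ and all $y,\tilde y$. Then*
$$|v(\xi)-v(\tilde\xi)|\le L\|\xi-\tilde\xi\|_r+4B\,D_{\rm f}^*(\xi,\tilde\xi)^{r'}.$$

*Proof* Let $x(\cdot)$ be a feasible policy for $\xi$, and take $\gamma$ from Theorem 1. Since $\gamma\le\pi+\gamma'$,
$$\int\big(f(\tilde y,x(y))-f(y,x(y))\big)\,d\gamma\le L\|\xi-\tilde\xi\|_r+B|\gamma'|.$$
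The rest is the usual transfer of policies along a bicausal coupling. We can generate $\gamma$ by drawing $\tilde y\sim Q$ and then, successively, $y_t=\Gamma_t(y^{t-1},\tilde y^t,U_t)$. Here the $\Gamma_t$ are Borel, and the $U_t$ are independent uniform variables that are independent of $\tilde y$. For almost every fixed value of $(U_t)$, the decision $x(y)$ is a feasible nonanticipative policy for $\tilde\xi$. Thus $v(\tilde\xi)\le\int f(\tilde y,x(y))\,d\gamma$. Take the infimum over $x$, use (6), and exchange the two processes. □

In particular, for $r'=2$ the filtration error enters such bounded models quadratically.

The distance $D_{\rm f}^*$ is used in Heitsch and Römisch (2011, Theorem 2) to bound the Pompeiu–Hausdorff distance of approximate solution sets in $L_{r'}$. It cannot be replaced there by a weaker notion. Consider (1) with zero costs, $X_t=[-1,1]$ and no dynamic constraints, so that every adapted process with values in $[-1,1]$ is optimal. The distance of a variable $s$ from the $\mathcal F_t(\xi)$-measurable functions is at least $\frac12\|s-\mathbb E[s|\mathcal F_t(\xi)]\|_{r'}$. By (5), its symmetric counterpart and (2), the distance of the two solution sets is at least
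$$\tfrac12(\rho_t/4)^{1/r'}\ge\Delta_t/16\qquad(t=2,\dots,T).$$
Hence, along inputs converging in $L_r$, convergence of these solution sets forces all three conditions in Theorem 4(ii).

Finally, we determine how well a process can be approximated in $D_{\rm f}^*$ by a given number of scenarios. Let $e_n(P)$ be the probability outside the $n$ most likely paths of $P$, so that $e_n(P)=1$ if $P$ has no atoms.

**Corollary 4** *Let $\xi\sim P$. The infimum of $D_{\rm f}^*(\xi,\tilde\xi)$ over all $\tilde\xi$ with at most $n$ scenarios lies between*
$$\big(e_n(P)/2\big)^{1/r'}\qquad\text{and}\qquad2(T-1)\big(4e_n(P)\big)^{1/r'}.$$

*Proof* If $\tilde\xi$ has at most $n$ scenarios $z$, then
$$\mathbb E\beta_T\le\sum_z\max_u\mathbb P(\xi=u,\ \tilde\xi=z)\le1-e_n(P).$$
The lower bound follows from the counterpart of (5) for $\beta_T$. For the upper bound, let $\tilde\xi=\xi$ on the $n$ most likely paths, send all other paths to one of these, and apply (3). □

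Thus, up to a factor of order $T$, the best reduction for $D_{\rm f}^*$ alone simply keeps the most likely scenarios. A distribution without atoms has distance at least $2^{-1/r'}$ from every finite tree. The convergence proof of Heitsch and Römisch (2011, Theorem 3) uses $D_{\rm f}^*$ for the sampling step and a weaker, problem-dependent filtration distance for the discretization step. Corollary 4 shows that $D_{\rm f}^*$ could not serve for both.

## References

J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko. Causal transport in discrete time and applications. *SIAM Journal on Optimization*, 27:2528–2562, 2017.

J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, and M. Eder. All adapted topologies are equal. *Probability Theory and Related Fields*, 178:1125–1172, 2020.

M. Beiglböck, G. Pammer, and S. Schrott. Denseness of biadapted Monge mappings. arXiv:2210.15554, 2022.

J. Blanchet, M. Larsson, J. Park, and J. Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492, 2024.

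E. S. Boylan. Equiconvergence of martingales. *Annals of Mathematical Statistics*, 42:552–559, 1971.

L. Dubins and D. Freedman. Measurable sets of measures. *Pacific Journal of Mathematics*, 14:1211–1222, 1964.

S. N. Ethier and T. G. Kurtz. Convergence to Fleming–Viot processes in the weak atomic topology. *Stochastic Processes and their Applications*, 54:1–27, 1994.

H. Heitsch and W. Römisch. Scenario tree reduction for multistage stochastic programs. *Computational Management Science*, 6:117–133, 2009.

H. Heitsch and W. Römisch. Scenario tree generation for multi-stage stochastic programs. In M. Bertocchi, G. Consigli, and M. A. H. Dempster, editors, *Stochastic Optimization Methods in Finance and Energy*, chapter 14. Springer, New York, 2011.

H. Heitsch, W. Römisch, and C. Strugarek. Stability of multistage stochastic programs. *SIAM Journal on Optimization*, 17:511–525, 2006.

A. Komisarski. Distances between σ-fields on a probability space. *Journal of Theoretical Probability*, 21:812–823, 2008.

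L. Mirsky. On a convex set of matrices. *Archiv der Mathematik*, 10:88–92, 1959.

G. Ch. Pflug. Version-independence and nested distributions in multistage stochastic optimization. *SIAM Journal on Optimization*, 20:1406–1420, 2009.

G. Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 22:1–23, 2012.

L. Rogge. Uniform inequalities for conditional expectations. *Annals of Probability*, 2:486–489, 1974.

A. M. Vershik. The theory of filtrations of subalgebras, standardness, and independence. *Russian Mathematical Surveys*, 72:257–333, 2017.
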